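# Private Authentication Through Finite-Alphabet Broadcast Channels: Exact Rate Regions and the Limits of Strong Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key agreement with a hidden identifier that is measured through a finite-alphabet memoryless broadcast channel (BC) is considered, with encoders that may randomize. The inner bound of Günlü, Schaefer, and Kramer is shown to be the key-leakage-storage region for every such BC. Allowing an error probability $\epsilon<1$ scales the privacy-leakage rate by exactly $1-\epsilon$. The rates achievable with strong privacy, i.e., with vanishing total leakage, are also determined for every such BC. They are the rates achievable with zero leakage rate, unless the identifier is less noisy than the decoder measurement. In that case they are given by a conditional Gács–Körner common information. If, in addition, the channel between the two measurements has no zero entries, every positive key rate leaks $\Omega(\sqrt n)$ bits at blocklength $n$.

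## I. Introduction

A device with a physical unclonable function (PUF) or a biometric sensor can regenerate its secret key on demand instead of storing it. Since measurements are noisy, an encoder publishes *helper data* at enrollment, from which a decoder with a second measurement recovers the key. This is the source model of key agreement [2], [3], with constraints on the public storage [4] and on the *privacy leakage* about the identifier [5], [6]. The key is extracted from the measurement in the *generated-secret* (GS) model and supplied externally in the *chosen-secret* (CS) model.

The rate regions for a hidden identifier with conditionally independent measurements were found in [7]. Günlü, Schaefer, and Kramer [1] allowed correlated noise by modeling the two measurements as outputs of a BC. They gave an inner bound for all BCs and showed that it is tight for physically-degraded (PD) and less-noisy (LN) BCs. The extensions to eavesdropper side information [8] and to several entities [9] also assume a channel ordering in their converses for correlated noise; see [10] for an overview. We know of no published matching converse for general BCs.

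We prove three results for finite alphabets and randomized encoders.

1. The inner bound of [1] is tight for every BC. More generally, we find the regions for every error probability $\epsilon<1$.
2. We find the regions with strong privacy for every BC. Strong privacy is stated in [1, Remark 3] to accompany a zero leakage rate. We show that this can fail, and determine when it does.
3. For one LN ordering and a strictly positive channel between the measurements, a positive key rate forces leakage of order at least $\sqrt{n\log(2/\epsilon)}$, for error probabilities that are bounded away from one and not exponentially small. This order is attained strictly inside the region with zero leakage rate.

Several tools are borrowed. The auxiliary random variable and the telescoping identity in the first converse come from the entropy characterization problem [11], [12, Ch. 15]. For $\epsilon>0$ we add Marton's coupling [13] and a change of measure in the spirit of [14]. Trading error probability for leakage by time sharing is known for wiretap channels [15] and hypothesis testing [16]. Our codes use the likelihood encoder [17]. The second result combines Gács–Körner common information [18] with a perfect-privacy constraint as studied in [19]. The third uses small-set expansion, which was applied to common randomness in [20]. Related *upper* bounds on the output divergence of good channel codes appear in [21].

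Section II defines the problem. Sections III and IV state the results, and Section V evaluates them for binary examples. Sections VI and VII contain the achievability proofs and the converses.

## II. Problem Definitions

The hidden identifier $X^n$, the encoder measurement $\widetilde X^n$, and the decoder measurement $Y^n$ are i.i.d. according to $P_XP_{\widetilde XY|X}$. The alphabets are finite, and symbols of probability zero are removed. As in [1], we regard $P_{XY|\widetilde X}$ as a BC with input $\widetilde X$. An auxiliary variable specified by $P_{U|\widetilde X}$ always satisfies the Markov chain $U-\widetilde X-(X,Y)$. We write $\log$ for the base-2 logarithm, $H_b$ for the binary entropy function, and $[a]^+=\max\{0,a\}$.

**Definition 1.** A GS code has an encoder $P_{SW|\widetilde X^n}$ that outputs a key $S\in\mathcal S$ and helper data $W\in\mathcal W$. In a CS code, $S$ is uniform and independent of $(\widetilde X^n,X^n,Y^n)$, and the encoder is $P_{W|\widetilde X^nS}$. In both models the decoder outputs $\hat S=g(W,Y^n)$. We set

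$$P_e=\Pr[\hat S\ne S],\qquad \sigma=\log|\mathcal S|-H(S|W),\qquad L=I(X^n;W).\tag{1}$$

The quantity $\sigma$ is the secrecy leakage $I(S;W)$ plus the nonuniformity of the key. Randomized decoders do not help, since their randomness can be fixed without increasing $P_e$.

**Definition 2.** Let $0\le\epsilon<1$. A nonnegative tuple $(R_s,R_\ell,R_w)$ is *$\epsilon$-achievable* if, for every $\delta>0$ and all large $n$, some code satisfies

$$\begin{gathered}P_e\le\epsilon+\delta,\qquad \sigma\le\delta,\qquad L\le n(R_\ell+\delta),\\ \log|\mathcal S|\ge n(R_s-\delta),\qquad \log|\mathcal W|\le n(R_w+\delta).\end{gathered}\tag{2}$$

These tuples form the closed regions $\mathcal C_{\rm gs}(\epsilon)$ and $\mathcal C_{\rm cs}(\epsilon)$. A pair $(R_s,R_w)$ is achievable with *strong privacy* if (2) can be met with $\epsilon=0$ and $L\le\delta$. These pairs form the closed regions $\mathcal P_{\rm gs}$ and $\mathcal P_{\rm cs}$.

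The definition in [1] asks for a weaker form of uniformity and for only one blocklength per $\delta$. Our converses for these regions use only $\sigma\le n\delta$, and for $\epsilon=0$ they do not need $n$ to be large. They therefore apply to that definition as well.

## III. Rate Regions

**Theorem 1 (General BCs).** *For every finite-alphabet $P_{\widetilde XXY}$ and every $0\le\epsilon<1$, the region $\mathcal C_{\rm gs}(\epsilon)$ is the union over $P_{U|\widetilde X}$ of the tuples with*

$$0\le R_s\le I(U;Y),\tag{3}$$

$$R_\ell\ge(1-\epsilon)\,[I(U;X)-I(U;Y)]^+,\tag{4}$$

$$R_w\ge I(U;\widetilde X)-I(U;Y).\tag{5}$$

*The region $\mathcal C_{\rm cs}(\epsilon)$ is obtained by replacing (5) with*

$$R_w\ge I(U;\widetilde X).\tag{6}$$

*It suffices to take $|\mathcal U|\le|\widetilde{\mathcal X}|+2$.*

For $\epsilon=0$, these are the inner bounds of [1, Theorem 1].

**Remark 1.** The CS region is unchanged if (6) is relaxed to

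$$R_w\ge R_s+I(U;\widetilde X)-I(U;Y).\tag{7}$$

To see this, let $U$ satisfy (3), (4), and (7). Erase $U$ independently with probability $1-R_s/I(U;Y)$, where $0/0=0$. All three mutual informations are multiplied by $R_s/I(U;Y)$, and the new variable satisfies (3), (4), and (6). Thus, the CS region is the GS region with $R_s$ added to the storage rate.

## IV. Strong Privacy

Write $X\succeq Y$ if $I(U;X)\ge I(U;Y)$ for all $P_{U|\widetilde X}$, with $P_{\widetilde X}$ fixed. This is one of the two LN conditions in [1].

Let $\mathcal R_0$ be the set of pairs achievable in the GS model with $R_\ell=0$. By Theorem 1, it consists of the pairs that satisfy (3) and (5) for some $U$ with $I(U;X)\le I(U;Y)$.

Let $\mathcal R_{\rm GK}$ be the union of the sets

$$0\le R_s\le H(J|V),\qquad R_w\ge I(V;\widetilde X)\tag{8}$$

over all $P_{V|\widetilde X}$ and all $J$ such that

$$I(V;X)=0,\qquad H(J|V,\widetilde X)=H(J|V,Y)=0.\tag{9}$$

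For a given $V$, the largest $H(J|V)$ is the Gács–Körner common information of $\widetilde X$ and $Y$ given $V$. It suffices to take $|\mathcal V|\le|\widetilde{\mathcal X}|+2$.

**Theorem 2 (Strong-Privacy Regions).** *For every finite-alphabet $P_{\widetilde XXY}$, we have*

$$\mathcal P_{\rm gs}=\begin{cases}\mathcal R_{\rm GK}&\text{if }X\succeq Y,\\ \mathcal R_0&\text{otherwise,}\end{cases}$$

*and $\mathcal P_{\rm cs}=\{(R_s,R_s+R_w):(R_s,R_w)\in\mathcal P_{\rm gs}\}$.*

**Remark 2.** Suppose that $X=Y$, that $I(\widetilde X;Y)>0$, and that $P_{Y|\widetilde X}$ has no zero entries. Then $\mathcal R_0$ contains the key rate $I(\widetilde X;Y)$. However, (9) forces $H(J|V)=0$, so no positive key rate has strong privacy. This BC is PD, so the strong-privacy statements in [1, Remark 3] and [9, Corollary 1] need a restriction. The argument in [1] assumes the strict inequality $I(U;Y)>I(U;X)$, under which its conclusion holds.

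The next theorem quantifies the leakage in such cases.

**Theorem 3 (Square-Root Law).** *Suppose that $X\succeq Y$ and that $P_{Y|\widetilde X}$ has no zero entries. Let $R_s>0$, and let $\epsilon_n>0$ satisfy $\sup_n\epsilon_n<1$ and $\log(1/\epsilon_n)=o(n)$.*

*(a) There is a $c>0$ such that every sequence of GS or CS codes with $P_e\le\epsilon_n$, $\log|\mathcal S|\ge nR_s$, and $\sigma=o(n)$ satisfies, for all large $n$,*

$$L\ge c\sqrt{n\log(2/\epsilon_n)}.$$

*(b) Suppose some $U$ satisfies $I(U;X)=I(U;Y)>R_s$ and $I(U;\widetilde X)-I(U;Y)<R_w$. Then, for all large $n$, there are GS codes with $P_e\le\epsilon_n$, $\log|\mathcal S|\ge nR_s$, $\log|\mathcal W|\le nR_w$, $\sigma\to0$, and*

$$L=O\Big(\sqrt{n\log(2/\epsilon_n)}\Big).$$

*CS codes achieve the same with $\lceil nR_s\rceil$ additional bits of storage.*

We do not determine the best constant in Theorem 3, or the order of growth when $P_{Y|\widetilde X}$ has zero entries.

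## V. Examples

*A BC without an ordering.* Let $\widetilde X$ be a uniform bit. Let $P_{Y|\widetilde X}$ be a binary symmetric channel BSC$(p)$ with $0<p<1/2$, and let $P_{X|\widetilde X}$ erase with probability $\alpha$, where $4p(1-p)<\alpha<H_b(p)$. This channel pair is studied in [22]. If $H(\widetilde X|U)=H_b(q)$, then $I(U;X)=(1-\alpha)(1-H_b(q))$. Mrs. Gerber's lemma [23] gives $I(U;Y)\le1-H_b(p*q)$, where $p*q=p(1-q)+q(1-p)$, with equality for a BSC$(q)$ test channel. Hence $\mathcal C_{\rm gs}(\epsilon)$ is the union over $q\in[0,1/2]$ of

$$\begin{gathered}0\le R_s\le1-H_b(p*q),\qquad R_w\ge H_b(p*q)-H_b(q),\\ R_\ell\ge(1-\epsilon)\,[H_b(p*q)-\alpha-(1-\alpha)H_b(q)]^+.\end{gathered}$$

The expression in brackets is negative at $q=0$ and positive just below $q=1/2$. The BC is therefore neither PD nor LN, and the converses of [1] do not apply. Theorem 2 gives $\mathcal P_{\rm gs}=\mathcal R_0$.

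*A PUF with correlated noise.* Let $X$ be a uniform bit, $\widetilde X=X\oplus N_1$, and $Y=X\oplus N_2$. The noise pair is independent of $X$, has Bern$(0.05)$ marginals, and has correlation coefficient $r\in[0,1)$. Then $P_{X|\widetilde X}$ is a BSC$(0.05)$ and $P_{Y|\widetilde X}$ is a BSC$(b)$ with $b=0.095(1-r)$. Consider the GS model with a key rate $0<R_s<1-H_b(b)$, storage rate one, and a fixed error probability in $(0,1)$.

- If $r<9/19$, then $b>0.05$, and Mrs. Gerber's lemma gives $I(U;X)>I(U;Y)$ whenever $I(U;Y)>0$. The least leakage is linear in $n$.
- If $r=9/19$, the two channels coincide. The least leakage is $\Theta(\sqrt n)$ by Theorem 3.
- If $r>9/19$, the codes of Section VI with $U=\widetilde X$ have exponentially small leakage.

The largest key rate with strong privacy thus jumps from $0$ to about $0.71$ bits per symbol as $r$ passes $9/19$.

*Helper data can create a common part.* Let $\widetilde X$ be uniform on $\mathbb Z_4$, and let $X=Y=\widetilde X+N \pmod 4$ for an independent uniform bit $N$. The Gács–Körner common information of $\widetilde X$ and $Y$ is zero. Still, $V=\widetilde X\bmod2$ and $J=\widetilde X$ satisfy (9), so $(1,1)\in\mathcal P_{\rm gs}$.

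## VI. Achievability Proofs

We give a self-contained construction, because we need finer estimates than those in [1]. The symbol $\xi_n$ denotes any term that decays exponentially in $n$.

### A. Proofs for the GS Model

Fix $P_{U|\widetilde X}$. For $A\in\{\widetilde X,X,Y\}$ and i.i.d. pairs $(U_i,A_i)$, define

$$\imath_A=\sum_{i=1}^n\log\frac{P_{A|U}(A_i|U_i)}{P_A(A_i)},\qquad \psi_A(M)=\mathbb E\log\Big(1+\frac{2^{\imath_A}}{M}\Big).$$

The summands of $\imath_A$ are bounded and $\log(1+2^z)\le1+[z]^+$, so

$$\psi_A(M)\le[nI(U;A)-\log M]^++O(\sqrt n).\tag{10}$$

Hoeffding's inequality gives, for fixed $\zeta>0$,

$$\psi_A(M)\le\xi_n\quad\text{if}\quad\log M\ge n(I(U;A)+\zeta).\tag{11}$$

For $M$ independent codewords drawn from $P_U^n$, we use the soft-covering bound [24]

$$\mathbb E\,D\Big(\frac1M\sum_{j=1}^MP^n_{A|U}(\cdot|U^n(j))\,\Big\|\,P_A^n\Big)\le\psi_A(M).\tag{12}$$

It follows by fixing the codeword that produced $A^n$ and moving the expectation over the other codewords inside the logarithm.

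We also use a *transfer step*. Let $\Gamma$ be a law of $(S,W,\widetilde X^n,X^n,Y^n)$ in which $(X^n,Y^n)$ is generated from $\widetilde X^n$ by the BC. Suppose that $D(\Gamma_{\widetilde X^n}\|P_{\widetilde X}^n)\le\xi_n$ and $\log(|\mathcal S||\mathcal W|)=O(n)$. Apply the encoder $\Gamma_{SW|\widetilde X^n}$ to the true source. By Pinsker's inequality, the resulting law is within variational distance $\xi_n$ of $\Gamma$. By continuity of entropy on alphabets of size $2^{O(n)}$, the values of $P_e$, $\sigma$, and $L$ differ by at most $\xi_n$ from their values under $\Gamma$.

**Lemma 1.** *Fix $\zeta>0$ and $0<\theta\le1$. If $n(I(U;\widetilde X)+\zeta)\le\log(M_sM_w)=O(n)$, there are GS codes with $|\mathcal S|=M_s$, $|\mathcal W|=M_w$, $\sigma\le\xi_n$, and*

$$P_e\le\frac3\theta\,\mathbb E\min\{1,M_s2^{-\imath_Y}\}+\xi_n,\qquad L\le(1+2\theta)\psi_X(M_s)+\xi_n.$$

*Proof.* Draw codewords $U^n(s,w)$ independently from $P_U^n$. Under $\Gamma$, let $(S,W)$ be uniform and let $\widetilde X^n\sim P^n_{\widetilde X|U}(\cdot|U^n(S,W))$. Then $\sigma=0$ under $\Gamma$.

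Let $a_1=I_\Gamma(X^n;W)$, let $a_2$ be the error probability under $\Gamma$ of maximum-likelihood decoding given $W$, and let $a_3=D(\Gamma_{\widetilde X^n}\|P^n_{\widetilde X})$. Their means over the codebook are at most

$$\bar a_1=\psi_X(M_s),\qquad \bar a_2=\mathbb E\min\{1,M_s2^{-\imath_Y}\},\qquad \bar a_3=\psi_{\widetilde X}(M_sM_w).$$

The first and third bounds follow from (12), using $a_1\le D(\Gamma_{X^n|W}\|P_X^n|\Gamma_W)$. The second follows from the union bound and Markov's inequality. Hence some codebook satisfies

$$a_1/\bar a_1+\theta a_2/\bar a_2+\theta a_3/\bar a_3\le1+2\theta.$$

Now apply (11) to $\bar a_3$ and use the transfer step. ∎

*Achievability for Theorem 1.* The case $I(U;Y)=0$ is trivial. Otherwise, take a small $\theta=\zeta$ and

$$\log M_s=\lfloor n(I(U;Y)-\zeta)\rfloor,\qquad \log M_w=\lceil n(I(U;\widetilde X)-I(U;Y)+3\zeta)\rceil.$$

Lemma 1, Hoeffding's inequality, and (10) give $P_e,\sigma\le\xi_n$ and

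$$L\le n(1+2\zeta)[I(U;X)-I(U;Y)+\zeta]^++O(\sqrt n).$$

For $\epsilon>0$, the encoder tosses an independent coin. With probability $\epsilon$, it outputs one extra helper symbol and a fresh uniform key. This multiplies $L$ and $\sigma$ by $1-\epsilon$ and increases $P_e$ by at most $\epsilon$. Letting $\zeta\to0$ gives (3)–(5).

*Achievability of $\mathcal R_0$ when $X\not\succeq Y$.* If $I(U;X)<I(U;Y)$, then (11) shows that the preceding codes have $L\le\xi_n$ for small $\zeta$. Since $X\not\succeq Y$, some $U_0$ satisfies this strict inequality. Any $U$ with $I(U;X)\le I(U;Y)$ can be time-shared with an arbitrarily small fraction of $U_0$, which makes the inequality strict. As $\mathcal P_{\rm gs}$ is closed, it contains $\mathcal R_0$.

*Achievability of $\mathcal R_{\rm GK}$.* Fix $(V,J)$ satisfying (9), and $0<\zeta<H(J|V)$. Set

$$\log M_w=\lceil n(I(V;\widetilde X)+\zeta)\rceil,\qquad \log M_s=\lfloor n(H(J|V)-\zeta)\rfloor.$$

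Draw $M_w$ codewords $V^n(w)$ from $P_V^n$. Under $\Gamma$, let $W$ be uniform and let $\widetilde X^n\sim P^n_{\widetilde X|V}(\cdot|V^n(W))$. By (9), $X^n$ is independent of $W$, and both terminals can compute $J^n$. Let $S=\phi(J^n)$ for a uniformly random function $\phi$ with $M_s$ values. Then $P_e=L=0$ under $\Gamma$.

Given $W$, call a sequence $j^n$ heavy if its conditional probability exceeds $\tau=2^{-n(H(J|V)-\zeta/2)}$. By Hoeffding's inequality, the heavy sequences have total probability at most $\xi_n$ on average over the codebook. The mass that the other sequences put on any one key has variance at most $\tau/M_s$ over $\phi$. The mean variational distance of $(S,W)$ from uniform is therefore at most $\xi_n+\sqrt{M_s\tau}$, which is exponentially small.

The mean of $D(\Gamma_{\widetilde X^n}\|P_{\widetilde X}^n)$ is also exponentially small by (11) and (12). Fix a codebook and a function $\phi$ for which the sum of the two quantities is at most its mean. The transfer step gives $P_e,\sigma,L\le\xi_n$.

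*Proof of Theorem 3(b).* Put $\bar\epsilon=\min\{\epsilon_n,1/16\}$ and $\Delta=C\sqrt{n\log(1/\bar\epsilon)}$, so that $\Delta=o(n)$. Use Lemma 1 with $\theta=1$ and

$$\log M_s=\lfloor nI(U;Y)-2\Delta\rfloor,\qquad \log M_w=\lfloor nR_w\rfloor.$$

For large $n$, its hypothesis holds with some fixed $\zeta>0$, and $\log M_s\ge nR_s$. For a large enough constant $C$, Hoeffding's inequality gives

$$\mathbb E\min\{1,M_s2^{-\imath_Y}\}\le\Pr[\imath_Y<nI(U;Y)-\Delta]+2^{-\Delta}\le2\bar\epsilon^{\,2}.$$

Thus $P_e\le6\bar\epsilon^{\,2}+\xi_n\le\epsilon_n$ for large $n$. Since $I(U;X)=I(U;Y)$, (10) gives $L=O(\Delta)$. ∎

### B. Proofs for the CS Model

We use the one-time pad as in [1]. Take any of the GS codes above and keep at most $\lceil nR_s\rceil$ bits of its key. This does not increase $P_e$ or $\sigma$. Call the resulting key and helper data $(S',W')$, and publish $W=(W',S\oplus S')$.

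The sum $S\oplus S'$ is independent of $(S',W',X^n)$. Hence $I(X^n;W)=I(X^n;W')$ and $H(S|W)=H(S'|W')$. The error probability is unchanged, and the storage grows by the key length. With Remark 1, this proves all achievability claims for the CS model. ∎

### C. Cardinality Bounds

By the support lemma [12], $|\widetilde{\mathcal X}|+2$ values of $U$ suffice to preserve $P_{\widetilde X}$ and the three mutual informations in Theorem 1. The conditions (9) hold separately for each value of $V$. Carathéodory's theorem therefore lets us keep $|\widetilde{\mathcal X}|+2$ of these values while preserving $P_{\widetilde X}$, $I(V;\widetilde X)$, and $H(J|V)$.

## VII. Converses

For a distribution $\pi$ on $\widetilde{\mathcal X}$ and $A\in\{\widetilde X,X,Y\}$, define the continuous function

$$d_A(\pi)=D(\pi P_{A|\widetilde X}\|P_A),$$

where $\pi P_{A|\widetilde X}$ is the output law for input $\pi$. A random $\pi$ with finitely many values and mean $P_{\widetilde X}$ defines an auxiliary variable $U$ through $P_{\widetilde X|U}=\pi$. It satisfies $I(U;A)=\mathbb E\,d_A(\pi)$.

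**Lemma 2.** *Let $F$ be a continuous map from a compact metric space to $\mathbb R^m$, and let $\omega_1,\omega_2,\ldots$ be random points of that space. A subsequence of $\mathbb EF(\omega_k)$ converges to $\mathbb EF(\omega)$ for some $\omega$ with finitely many values.*

*Proof.* The convex hull of the image of $F$ is compact and contains every $\mathbb EF(\omega_k)$. ∎

The next lemma replaces the LN inequality used in [1]. It follows the method of [11] and [12, Ch. 15], and allows inputs that are not i.i.d. Throughout, $T$ is uniform on $\{1,\ldots,n\}$ and independent of everything else.

**Lemma 3.** *Let $Q$ be any law of $(K,\widetilde X^n)$ with $K$ finite, and generate $(X^n,Y^n)$ from $\widetilde X^n$ by the BC. Define*

$$D_A=D(Q_{A^n|K}\|P_A^n|Q_K),\qquad U_i=(K,Y^{i-1},X_{i+1}^n),\qquad \pi_i=Q_{\widetilde X_i|U_i}(\cdot|U_i).$$

*Then $\pi=\pi_T$ satisfies*

$$D_Y\le n\,\mathbb E\,d_Y(\pi),\tag{13}$$

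$$D_X-D_Y=n\,\mathbb E[d_X(\pi)-d_Y(\pi)],\tag{14}$$

$$D_{\widetilde X}-D_Y\ge n\,\mathbb E[d_{\widetilde X}(\pi)-d_Y(\pi)].\tag{15}$$

*Proof.* Given $(U_i,\widetilde X_i)$, the pair $(X_i,Y_i)$ has law $P_{XY|\widetilde X}(\cdot|\widetilde X_i)$. Hence $\mathbb E\,d_A(\pi_i)=D(Q_{A_i|U_i}\|P_A|Q_{U_i})$. The chain rule and convexity of divergence give (13).

For (14), let $B_i=D(Q_{Y^iX_{i+1}^n|K}\|P_Y^i\times P_X^{n-i}|Q_K)$, so that $B_0=D_X$ and $B_n=D_Y$. Expanding coordinate $i$ last in both $B_{i-1}$ and $B_i$ gives

$$B_{i-1}-B_i=\mathbb E[d_X(\pi_i)-d_Y(\pi_i)].$$

Summing over $i$ proves (14).

For (15), Bayes' rule gives

$$\begin{aligned}D_{\widetilde X}-D_Y&=-H_Q(\widetilde X^n|K,Y^n)-\sum_i\mathbb E\log P_{\widetilde X|Y}(\widetilde X_i|Y_i),\\ \mathbb E[d_{\widetilde X}(\pi_i)-d_Y(\pi_i)]&=-H_Q(\widetilde X_i|U_i,Y_i)-\mathbb E\log P_{\widetilde X|Y}(\widetilde X_i|Y_i).\end{aligned}$$

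It remains to observe that

$$H_Q(\widetilde X^n|K,Y^n)\overset{(a)}=\sum_iH_Q(\widetilde X_i|K,Y^n,\widetilde X_{i+1}^n,X_{i+1}^n)\le\sum_iH_Q(\widetilde X_i|U_i,Y_i),$$

where $(a)$ uses the Markov chain $X_{i+1}^n-(\widetilde X_{i+1}^n,Y_{i+1}^n)-(K,\widetilde X^i,Y^i)$. ∎

In Sections VII-A and VII-B, we take a sequence of codes that satisfy (2) with $\delta\to0$, where the secrecy constraint is relaxed to $\sigma\le n\delta$. A term is $o(n)$ if its ratio to $n$ vanishes along this sequence. For $\epsilon>0$ we take $n\to\infty$.

For $\epsilon=0$, we combine Fano's inequality with $H(S|W)\le H(S|\hat S)+n\log|\mathcal Y|$. This gives $\log|\mathcal S|=O(n)$ and then

$$H(S|\hat S)=o(n).\tag{16}$$

We write $K=(S,W)$, and $\mathcal D_{s,w}=\{y^n:g(w,y^n)=s\}$ for the decoding sets.

### A. Converse for Theorem 1

*Change of Measure.* Suppose first that $\epsilon>0$. Define

$$G=\big\{P^n_{Y|\widetilde X}(\mathcal D_{S,W}|\widetilde X^n)\ge1/n\big\},\qquad \gamma=\Pr[G]\ge1-P_e-1/n.$$

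Let $Q$ be the law of all variables conditioned on $G$. Since $G$ is determined by $(K,\widetilde X^n)$, the BC is unchanged under $Q$, and Lemma 3 applies. Conditioning multiplies probabilities by at most $1/\gamma$, so $D(Q_{A^n}\|P_A^n)\le\log(1/\gamma)$. It follows that

$$I_Q(K;A^n)=D_A+o(n),\qquad d_{\widetilde X}(\mathbb E\pi)\le\frac1n\log\frac1\gamma\to0.\tag{17}$$

Marton's inequality [13] states that, for a product law $\mu$ and a set $\mathcal D$ with $\mu(\mathcal D)>0$, a sequence $Y^n\sim\mu$ can be coupled to some $\bar Y^n\in\mathcal D$ with expected Hamming distance at most $\sqrt{(n/2)\ln(1/\mu(\mathcal D))}$. Apply this to $\mathcal D_{S,W}$ for each value of $(K,\widetilde X^n)$ in $G$. The expected distance is at most $n\eta_n$, where $\eta_n=\sqrt{(\ln n)/(2n)}<1/2$. Since $S=g(W,\bar Y^n)$, Fano's inequality for each symbol gives

$$H_Q(S|W,Y^n)\le\sum_iH_Q(\bar Y_i|Y_i)\le n\big(H_b(\eta_n)+\eta_n\log|\mathcal Y|\big)=o(n).\tag{18}$$

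For any variable $B$, we have $H(S|B)\le1+\gamma H_Q(S|B)+(1-\gamma)\log|\mathcal S|$. Taking $B=W$, and $B=\widetilde X^n$ for the CS model, we obtain

$$H_Q(S|W)\ge\log|\mathcal S|-o(n),\qquad H_Q(S|\widetilde X^n)\ge\log|\mathcal S|-o(n)\ \ \text{(CS only)}.\tag{19}$$

The indicator of $G$ has entropy at most one, so

$$L\ge\gamma I_Q(X^n;W)-o(n).\tag{20}$$

If $\epsilon=0$, let $Q$ be the original law and $\gamma=1$. Then (17)–(20) hold without requiring $n\to\infty$, with (18) following from (16).

*Secret-key Rate.* We have

$$\log|\mathcal S|-o(n)\overset{(a)}\le H_Q(S|W)\overset{(b)}\le I_Q(K;Y^n)+o(n)\overset{(c)}\le n\,\mathbb E\,d_Y(\pi)+o(n),\tag{21}$$

where $(a)$ is (19), $(b)$ uses (18), and $(c)$ uses (17) and (13).

*Storage Rate.* We have

$$\begin{aligned}\log|\mathcal W|&\ge H_Q(W|Y^n)\overset{(a)}\ge H_Q(K|Y^n)-o(n)\\&=I_Q(K;\widetilde X^n)-I_Q(K;Y^n)+H_Q(K|\widetilde X^n)-o(n)\\&\overset{(b)}\ge n\,\mathbb E[d_{\widetilde X}(\pi)-d_Y(\pi)]+H_Q(S|\widetilde X^n)-o(n),\end{aligned}\tag{22}$$

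where $(a)$ uses (18), and $(b)$ uses (17) and (15). The term $H_Q(S|\widetilde X^n)$ is nonnegative for the GS model. For the CS model it is at least $nR_s-o(n)$ by (19).

*Privacy-leakage Rate.* We have

$$\begin{aligned}I_Q(X^n;W)&\ge I_Q(K;X^n)-H_Q(S|W)\\&\overset{(a)}\ge I_Q(K;X^n)-I_Q(K;Y^n)-o(n)\\&\overset{(b)}\ge n\,\mathbb E[d_X(\pi)-d_Y(\pi)]-o(n),\end{aligned}\tag{23}$$

where $(a)$ is step $(b)$ of (21), and $(b)$ uses (17) and (14).

Apply Lemma 2 to $F(\pi)=(\pi,d_{\widetilde X}(\pi),d_X(\pi),d_Y(\pi))$. By (17), the limiting $\pi$ has mean $P_{\widetilde X}$ and so defines an auxiliary variable $U$. Since $\liminf\gamma\ge1-\epsilon$ and $L\ge0$, the bounds (20)–(23) give (3)–(5) for the GS model. For the CS model they give (3), (4), and (7), and Remark 1 completes the proof. ∎

### B. Converse for Theorem 2

If $X\not\succeq Y$, the converse follows from Theorem 1 and Remark 1. Assume from now on that $X\succeq Y$. A subscript $-i$ means that coordinate $i$ is omitted.

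**Lemma 4.** *Suppose $X\succeq Y$. For each $i$, fix a choice $B_i=X_i$ or $B_i=Y_i$. Then $I(W;B^n)\le L$.*

*Proof.* The Markov chain $(W,B_{-i})-\widetilde X_i-(X_i,Y_i)$ holds, and $B_{-i}$ is independent of $(X_i,Y_i)$. Therefore

$$I(W;Y_i|B_{-i})=I(W,B_{-i};Y_i)\le I(W,B_{-i};X_i)=I(W;X_i|B_{-i}).$$

Replacing $Y_i$ by $X_i$ thus cannot decrease $I(W;B^n)$. Do this one coordinate at a time. ∎

We now condition on *all* other decoder symbols. Let $V_i=(W,Y_{-i})$, so that $V_i-\widetilde X_i-(X_i,Y_i)$ is a Markov chain. Lemma 4 gives

$$I(V_i;X_i)\le L,\qquad I(V_i;Y_i)\le L.\tag{24}$$

Under strong privacy $L\to0$, so $nL=o(n)$. This is the step for which a zero leakage rate would not suffice.

Let $\Pi_i$ be the partition of $\mathcal Y$ into the level sets of $y\mapsto g(W,Y^{i-1},y,Y_{i+1}^n)$. It is a function of $V_i$. Let $J_i$ be the cell of $\Pi_i$ that contains $Y_i$. In this subsection, set $\pi_i=P_{\widetilde X_i|V_i}(\cdot|V_i)$ and $(\pi,\Pi)=(\pi_T,\Pi_T)$.

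Let $h(\pi,\Pi)$ be the entropy of the partition $\Pi$ under $\pi P_{Y|\widetilde X}$, and define

$$f(\pi,\Pi)=\sum_{\tilde x}\pi(\tilde x)\Big(1-\sum_{\mathcal A\in\Pi}P_{Y|\widetilde X}(\mathcal A|\tilde x)^2\Big).$$

Both functions are continuous in $\pi$, and there are finitely many partitions.

*Common Part.* Pass $\widetilde X_i$ through $P_{Y|\widetilde X}$ a second time, independently, to obtain $Y_i'$. Replacing $Y_i$ by $Y_i'$ does not change the law of $(S,W,Y^n)$. If $Y_i$ and $Y_i'$ lie in different cells of $\Pi_i$, the two resulting key estimates differ, so at least one is wrong. The probability of different cells is $\mathbb Ef(\pi_i,\Pi_i)$. Together with (24), this yields

$$\mathbb Ef(\pi,\Pi)\le2P_e,\qquad \mathbb E\,d_X(\pi)\le L,\qquad \mathbb E\pi=P_{\widetilde X}.\tag{25}$$

*Secret-key Rate.* We have

$$\begin{aligned}\log|\mathcal S|-o(n)&\overset{(a)}\le H(\hat S|W)\le I(\hat S,W;Y^n)\overset{(b)}\le\sum_iI(\hat S,V_i;Y_i)\\&\overset{(c)}=\sum_i\big[I(V_i;Y_i)+H(J_i|V_i)\big]\overset{(d)}\le nL+n\,\mathbb Eh(\pi,\Pi).\end{aligned}\tag{26}$$

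Here $(a)$ uses (16) and $\sigma=o(n)$, and $(b)$ uses the independence of the $Y_i$. Step $(c)$ holds because, given $V_i$, the variables $\hat S$ and $J_i$ determine each other and are functions of $Y_i$. Step $(d)$ uses (24).

*Storage Rate.* We have

$$\begin{aligned}\log|\mathcal W|&\ge H(W|Y^n)\overset{(a)}=I(W;\widetilde X^n|Y^n)+H(W|\widetilde X^n)\\&\overset{(b)}\ge\sum_iI(V_i;\widetilde X_i|Y_i)+H(W|\widetilde X^n)\\&\overset{(c)}\ge n\,\mathbb E\,d_{\widetilde X}(\pi)-nL+H(W|\widetilde X^n).\end{aligned}\tag{27}$$

Here $(a)$ uses the Markov chain $W-\widetilde X^n-Y^n$. Step $(b)$ uses $H(\widetilde X^n|W,Y^n)\le\sum_iH(\widetilde X_i|V_i,Y_i)$. Step $(c)$ uses $V_i-\widetilde X_i-Y_i$ and (24).

For the CS model, $H(S|W,\widetilde X^n)=H(S|W,\widetilde X^n,Y^n)\le H(S|\hat S)$. Hence $H(W|\widetilde X^n)\ge I(S;W|\widetilde X^n)\ge\log|\mathcal S|-o(n)$.

Apply Lemma 2 to $F=(\pi,d_{\widetilde X},d_X,h,f)$. Let $V$ be the limiting pair $(\pi,\Pi)$, with $P_{\widetilde X|V}=\pi$, and let $J$ be the cell of $\Pi$ that contains $Y$. Then $H(J|V,Y)=0$. By (25), $I(V;X)=0$ and $f(\pi,\Pi)=0$ almost surely. The latter means that one cell has probability one given $(V,\widetilde X)$, so $H(J|V,\widetilde X)=0$. Thus (9) holds. Finally, (26) and (27) give (8), with $R_s$ added to the storage rate for the CS model. ∎

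### C. Proof of Theorem 3(a)

The idea is to add a little noise to $Y^n$. The decoder output often survives this noise, whereas it would almost never survive if $W$ were independent of $Y^n$. Define

$$\lambda=\min_yP_Y(y),\qquad \kappa=\frac1{3+\ln(1/\lambda)},\qquad \beta=\min_{\tilde x,y}\frac{P_{Y|\widetilde X}(y|\tilde x)}{P_Y(y)}>0.$$

For $0<t\le1$, a *$t$-resampling* of a sequence replaces each symbol, independently with probability $t$, by a fresh draw from $P_Y$.

*Small-set Expansion.* Let $\mathsf T_\rho$ be the averaging operator of $(1-\rho)$-resampling. The general hypercontractivity theorem [25, Ch. 10] states that $\|\mathsf T_\rho\varphi\|_2\le\|\varphi\|_{q/(q-1)}$ under $P_Y^n$ for all real functions $\varphi$, whenever $q>2$ and $\rho^2\le\lambda^{1-2/q}/(q-1)$.

Choose $q$ so that $1-2/q=\kappa t\le1/3$. Then

$$\frac{\lambda^{1-2/q}}{q-1}=\lambda^{\kappa t}\,\frac{1-\kappa t}{1+\kappa t}\ge\lambda^{\kappa t}e^{-3\kappa t}=e^{-t}\ge1-t.$$

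So if $Z\sim P_Y^n$ and $Z'$ is a $t$-resampling of $Z$, every set $\mathcal D$ satisfies

$$\Pr[Z\in\mathcal D,\ Z'\in\mathcal D]=\|\mathsf T_{\sqrt{1-t}}\mathbf 1_{\mathcal D}\|_2^2\le P_Y^n(\mathcal D)^{1+\kappa t}.\tag{28}$$

*A Test for Independence.* Let $Z_0=Y^n$, and let the sequence $Z_{j+1}$ be a $t$-resampling of $Z_j$. Each $Z_j$ has law $P_Y^n$. A total of $j\ge1$ steps amounts to one $t_j$-resampling, where $t\le t_j=1-(1-t)^j\le jt$. Let $E_j$ be the event $g(W,Z_j)=S$.

Put $M=|\mathcal S|$ and $\mathcal B_w=\{s:P_Y^n(\mathcal D_{s,w})>M^{-1/2}\}$. Since $|\mathcal B_w|\le\sqrt M$, we have

$$H(S|W)\le1+\log M-\tfrac12\Pr[S\in\mathcal B_W]\log M.$$

Thus $\Pr[S\in\mathcal B_W]\le2(\sigma+1)/\log M=o(1)$.

For $j<k$, consider the event $g(W,Z_j)=g(W,Z_k)\notin\mathcal B_W$. Its probability is at least $\Pr[E_j\cap E_k]-o(1)$. If $W$ were independent of $(Z_j,Z_k)$, then by (28) its probability would be at most

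$$\max_w\sum_{s\notin\mathcal B_w}P_Y^n(\mathcal D_{s,w})^{1+\kappa t}\le M^{-\kappa t/2}.$$

Lemma 4 and the data-processing inequality therefore give

$$L\ge I(W;Y^n)\ge I(W;Z_j,Z_k)\ge\big(\Pr[E_j\cap E_k]-o(1)\big)\frac{\kappa t}2\log M-1.\tag{29}$$

*Robustness of the Decoder.* For every $\tilde x$,

$$\sum_y\frac{\big((1-t_j)P_{Y|\widetilde X}(y|\tilde x)+t_jP_Y(y)\big)^2}{P_{Y|\widetilde X}(y|\tilde x)}=1+t_j^2\Big(\sum_y\frac{P_Y(y)^2}{P_{Y|\widetilde X}(y|\tilde x)}-1\Big)\le e^{j^2t^2/\beta}.$$

Let $\Lambda_j$ be the likelihood ratio of the law of $(K,\widetilde X^n,Z_j)$ to the law of $(K,\widetilde X^n,Y^n)$. Under the latter law, we obtain

$$\mathbb E\Lambda_j^2\le e^{nj^2t^2/\beta}.\tag{30}$$

**Case 1:** $\epsilon_n\le1/16$. Take $t=\sqrt{\beta\ln(1/\epsilon_n)/(2n)}$, which is at most one for large $n$. The Cauchy–Schwarz inequality and (30) give

$$\Pr[E_1^c]\le\sqrt{\epsilon_n\,\mathbb E\Lambda_1^2}\le\epsilon_n^{1/4}\le1/2.$$

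Hence $\Pr[E_0\cap E_1]\ge7/16$. Since $\log M\ge nR_s$, (29) gives $L=\Omega\big(\sqrt{n\log(1/\epsilon_n)}\big)$.

**Case 2:** $\epsilon_n>1/16$. Put $\nu=1-\sup_n\epsilon_n$, $m=\lceil4/\nu\rceil$, and $t=m^{-1}\sqrt{\beta\ln(1+\nu^2)/n}$. For $1\le j\le m$, (30) gives

$$\Pr[E_j]\ge\Pr[E_0]-\tfrac12\sqrt{\mathbb E\Lambda_j^2-1}\ge\nu/2.$$

The number $N$ of events among $E_1,\ldots,E_m$ that occur thus has mean at least $2$. Since $\binom N2\ge N-1$, some pair $j<k$ has $\Pr[E_j\cap E_k]\ge2/m^2$. Now (29) gives $L=\Omega(\sqrt n)$.

In both cases $L\ge c\sqrt{n\log(2/\epsilon_n)}$ for large $n$, where $c>0$ depends only on $P_{\widetilde XY}$, $R_s$, and $\nu$. ∎
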